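# In-Context Least Squares Needs Depth Times Fast Memory to Be Nearly Quadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

A Linear Transformer that stores the inverse input covariance in its weights performs $d$-dimensional regression with a fast memory of $d$ numbers, but it fails when the covariance changes. Can depth, nonlinearity or a longer context repair this failure while keeping the fast memory small? We prove that they cannot. Consider any model that sweeps $L$ times over its context, carries $S$ words in each sweep, and has unlimited computation and storage at every token. On ill-conditioned Gaussian tasks, it explains at most one percent of the label variance unless $LS=\Omega(d^2/\log^3N)$, where $N$ is the context length. Ordinary Least Squares (OLS) attains $LS=O(d^2)$, so the tradeoff is optimal up to logarithmic factors for polynomial context lengths. The result covers deep non-causal linear attention, bidirectional recurrences and multi-pass streaming algorithms. The proof rests on a Bernstein-type inequality for determinants of derivatives in interactive protocols.

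## 1 Introduction

Tan and Zhao [1] showed that OLS is realized by one linear attention layer whose weights whiten the training inputs. They interpret these weights as *slow memory*, and the statistics gathered from the context as *fast memory*, in the spirit of fast-weight models [2]. If the covariance moves from $\Sigma_x$ to $\Sigma_z$, their prediction is distorted by $\Sigma_x^{-1}\Sigma_z$. They suggest that nonlinearities, multiple heads, softmax and depth serve to control this sensitivity. This raises a basic question: which resource actually buys robustness to covariance shift?

Existing answers restrict either the computation or the access to the data. Lower bounds are known for specific linear attention architectures [3], for states that reproduce ridge regression exactly [4], for gradient queries [5], and for one pass over a worst-case stream [6]. For independent Gaussian examples, Sharan, Sidford and Valiant [7] proved that one pass with $d^2/4$ bits needs $\Omega(d\log\log(1/\epsilon))$ examples to reach accuracy $\epsilon$. This was recently improved to $\Omega(d\log(1/\epsilon))$ [8]. For parity learning, Raz [9] proved an exponential bound, later extended to two passes [10] and to $o(\log\log d)$ passes [11]. A deep non-causal model escapes these results, because each layer rereads the context and rewrites every token.

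This paper allows arbitrary computation together with polynomially many such layers. Its contributions are as follows.

**1. A nearly optimal tradeoff between depth and fast memory.** For any fixed $\delta>0$, a model with $LS\le d^{2-\delta}$ needs $\exp(d^{\Omega(\delta)})$ examples to reach even constant accuracy.

**2. A determinantal inequality for interactive protocols.** We bound how strongly a conversation between two parties can depend on the product of their matrices in many directions at once.

**3. Consequences for architectures.** Token-wise nonlinearities and positional encodings do not affect the bound. Splitting linear attention into more heads increases the depth that is needed.

Several ideas come from earlier work. The hard covariances have many separated scales, the setting of [12], and Blanchard [13] used nested layers to multiply an oracle lower bound. Our greedy decomposition is a continuous version of the density-restoring partition of [14]. The slicing estimate follows the energy method of geometric measure theory [15], and the recursion over intervals follows [16].

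Section 2 states and proves the theorem. Section 3 gives the matching constructions, Section 4 treats architectures, and Section 5 concludes.

## 2 Main Theorem: Depth and Fast Memory under Covariance Shift

### 2.1 Theorem Statement

Let $\mathcal T(d,w)$ be the set of centered Gaussian laws of $(x,y)\in\mathbb R^d\times\mathbb R$ with
$$2^{-w}I\preceq\operatorname{Cov}(x)\preceq I,\qquad \operatorname{Var}(y)=1,\qquad \operatorname{Var}(y\mid x)\le2^{-w}.$$
A *word* is $w$ bits, so a few words per coordinate record an example accurately. A prompt has $N$ tokens holding independent examples. They are followed by a query token holding the input of one more example. The *risk* is $\mathbb E(\hat y-y)^2$ at the query. Predicting zero has risk $1$.

An *$(L,S)$-learner* performs $L$ sweeps over the prompt, each in a prescribed direction. In a sweep, every token in turn receives a message of $S$ words and passes on a new one. The new message is any measurable, possibly randomized, function of the token's position, its data, and all messages it has ever received. At the end, the query token outputs $\hat y$ in the same way.

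**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $d,m,L,S,w$ be positive integers with*
$$LS\le c\,\frac{d^2}{m^3},\qquad w\ge C\,(L+m^4)\,d\log d .$$
*Then every $(L,S)$-learner with $N<2^m$ examples has risk at least $0.99$ on some task in $\mathcal T(d,w)$.*

The proof tracks the rank with which a computation depends on the covariance. A function of fewer than $r$ Gaussian samples is annihilated by all $r\times r$ minors of the matrix of covariance derivatives. Joining two intervals of tokens doubles this rank. We show that hiding the data under one more layer of random masking halves it again.

Throughout, $\|\cdot\|$ on matrices is the Frobenius norm, $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}A^*B$, and derivatives in complex entries are Wirtinger derivatives.

### 2.2 Theoretical Proof: Two Parties

In this subsection $n\ge2$, $b=25n$, $r\le n$, and $\lesssim$ hides a factor $n^{O(n^2)}$.

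A speaker holds $(x,X)\in\mathbb C^{n\times b}\times\mathbb C^{n\times n}$ and a listener holds $(y,Y)$ in the same space. Their inputs follow finite measures $\alpha$ and $\beta$. We assume that $\|x\|,\|y\|\le1$, that $\|X\|\le3$, and that the marginals of $x$ and $y$ have densities at most $a$ and $a'$. The parties run a deterministic protocol, which the speaker starts. It has $t$ alternating messages of prescribed lengths and $s$ bits in total.

The inputs that produce a given transcript form a rectangle. Let $f,g$ be complex functions of modulus at most one, supported on its two sides. Let $\varphi$ be the density of the image of $f\alpha\otimes g\beta$ under
$$Z=X+Y+yx^* .$$
Write $\wedge^r\partial\varphi$ for the matrix of all $r\times r$ minors of $(\partial/\partial Z_{ij})$ applied to $\varphi$, and set
$$\mathcal D=\sum_{\text{transcripts}}\ \sup_{f,g}\ \|\wedge^r\partial\varphi(0)\| .$$

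**Proposition 2.** *Each $\varphi$ is of class $C^n$, and $\mathcal D\le n^{O(n^2(t+1))}\,2^{s/(2n)}\,aa'$.*

The essential point is that the exponent of $2$ does not grow with $r$. Shifting $Y$ gives the same bound at every point $Z$. Passing to $Z^*$ and conjugating $f,g$ exchanges the two parties.

**Energies.** For $\Xi\in\mathbb C^{n\times n}$ and a measure $\mu$ on $\mathbb C^{n\times b}$ with mass $\mu(1)$, define
$$D(\Xi)=\det(I+\Xi\Xi^*),\qquad \mathcal E_\mu(\Xi)=\iint e^{-\|\Xi^*(z-z')\|^2}d\mu(z)\,d\mu(z'),\qquad [\mu]_\gamma^2=\sup_\Xi D(\Xi)^\gamma\mathcal E_\mu(\Xi).$$
For $\alpha$ and $\beta$ these refer to the marginals of $x$ and $y$. Clearly $\mu(1)\le[\mu]_\gamma$. If $\mu$ lives on the unit ball with density at most $a$, a Gaussian integral gives
$$[\mu]_\gamma^2\lesssim a\,\mu(1)\lesssim a^2\qquad(\gamma\le b).\tag{1}$$
We also use Hua's integral [17], which gives $\int D(\Xi)^{-2n}d\Xi\le\pi^{n^2}$.

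**A Fourier estimate.** Let $\mu$ be a complex measure supported where all real coordinates have modulus at most one, and let $\hat\mu(\xi)=\int e^{i\langle\xi,y\rangle}d\mu(y)$. Then
$$\int|\hat\mu(\Xi x)|^2d\alpha\lesssim D(\Xi)^b\,\mathcal E_\alpha(\Xi^*)^{1/2}\,\mathcal E_{|\mu|}(\Xi).\tag{2}$$

To prove this, cut frequency space into unit cubes. The set of $x$ with $\Xi x$ in a given cube has $\alpha$-mass $\lesssim\mathcal E_\alpha(\Xi^*)^{1/2}$. On each cube, $\sup|\hat\mu|^2\lesssim\sum_\kappa\int|\partial^\kappa\hat\mu|^2$, where $\kappa$ ranges over $\{0,1\}^{2nb}$. Each $\partial^\kappa\hat\mu$ is the transform of a measure dominated by $|\mu|$.

Let $\xi$ be Gaussian with characteristic function $e^{-\|\Xi^*y\|^2-\|y\|^2}$. Then $\mathbb E|\partial^\kappa\hat\mu(\xi)|^2\le\mathcal E_{|\mu|}(\Xi)$. The density of $\xi$ is $\gtrsim D(\Xi)^{-b}$ on every cube that meets $\{\Xi x:\|x\|\le1\}$. Summing over these cubes proves (2).

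Since $\langle\Xi,yx^*\rangle=\langle\Xi x,y\rangle$, Cauchy–Schwarz and (2) give
$$|\hat\varphi(\Xi)|\lesssim[\alpha]_{16n}[\beta]_{22n}\,D(\Xi)^{-5n/2}.$$
Fourier inversion now shows that $\varphi\in C^n$ and
$$\|\wedge^r\partial\varphi(0)\|\lesssim[\alpha]_{16n}[\beta]_{22n}.\tag{3}$$

**Slicing the listener.** We claim that there is a function $W$ with
$$\int W(x)^2d\alpha\lesssim[\alpha]_{16n}[\beta]_{22n}^2\tag{4}$$
and the following property. For all $x$, $X_0$ and $R\succ0$, the restriction $\beta'$ of $\beta$ to $\{\|(Y+X_0+yx^*)R^{-1}\|\le4\}$ satisfies
$$[\beta']_{16n}\lesssim\det(R)^{2n}\,W(x).\tag{5}$$

Given $\Xi$, put $P=(I+\Xi\Xi^*)^{-1/2}$. Cut $y$-space into cells $c$ that are translates of the image of the unit cube under $P$. Define
$$\hat\beta_c(\Xi',x)=\int_{y\in c}e^{i\langle\Xi',Y+yx^*\rangle}d\beta,\qquad W(x)=\iint D(\Xi)^{8n}\Big(\sum_c|\hat\beta_c(\Xi',x)|^2\Big)^{1/2}d\Xi'\,d\Xi .$$

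Apply (2) in the coordinates of each cell, at frequency $P\Xi'$. Within a cell $\|\Xi^*(y-y')\|^2\le2nb$, and $\det(I+\Xi\Xi^*+\Xi'\Xi'^*)=D(\Xi)D(P\Xi')$. Therefore
$$\sum_c\mathcal E_{\beta|_c}(\Xi')\lesssim[\beta]_{22n}^2\big(D(\Xi)D(P\Xi')\big)^{-22n},$$
and so
$$\int\sum_c|\hat\beta_c(\Xi',x)|^2d\alpha\lesssim[\alpha]_{16n}[\beta]^2_{22n}\,D(\Xi)^{-22n}D(P\Xi')^{-5n}.$$
Take square roots and use Minkowski's inequality. The substitution $P\Xi'\mapsto\Xi'$ contributes $D(\Xi)^n$, which leaves $\int D(\Xi)^{-2n}d\Xi$. This proves (4).

For (5), bound the indicator of the slice by $e^{16}\exp(-\|(Y+X_0+yx^*)R^{-1}\|^2)$. Fourier inversion gives
$$\beta'(c)\lesssim\det(R)^{2n}\int|\hat\beta_c(\Xi',x)|\,d\Xi' .$$
Fix $\Xi_0$ and let $\|\Xi-\Xi_0/2\|\le1$. As $\|y\|\le1$, we have $\mathcal E_{\beta'}(\Xi_0)\le e^8\mathcal E_{\beta'}(\Xi)\lesssim\sum_c\beta'(c)^2$. Also $D(\Xi_0)^{8n}\lesssim D(\Xi)^{8n}$. Applying Minkowski's inequality and averaging over these $\Xi$ proves (5).

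**Splitting the speaker.** Put $\theta=1/(2n)$. We prove by induction on $t$ that
$$\mathcal D\le n^{O(n^2(t+1))}\,2^{\theta s}\big([\alpha]_{16n}[\beta]_{22n}\big)^{1-\theta}(aa')^\theta.\tag{6}$$
By (1), this implies the proposition. The case $t=0$ follows from (3) and (1).

A *box* of shape $R$, with $0\prec R\preceq I$, is a set $\{(x_0+Rx',X_0+X'R):\|x'\|,\|X'\|\le1\}$. For each value of the first message, restrict $\alpha$ to the inputs that send it. Then repeatedly remove a box that maximizes, within a factor of two, the ratio
$$(\text{remaining mass in the box})/\det(R)^{46n}.$$
This ratio is $\lesssim a\det(R)^{4n}$, so its supremum is finite.

Let $\alpha_i$ be a removed piece, $R_i$ its shape, and $\rho_i$ the mass remaining just before its removal. The support is covered by $\lesssim1$ boxes of shape $I$. Hence
$$\alpha_i(1)\gtrsim\rho_i\det(R_i)^{46n},\qquad\det(R_i)^{4n}\gtrsim\rho_i/a.\tag{7}$$
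The remaining mass therefore tends to zero. By (1) and (3), so does its contribution to $\mathcal D$.

Let $\alpha_i'$ be the piece in the coordinates $(x',X')$. The part of its box where $\|\Xi^*x'-z\|\le1$ is covered by $\lesssim D(\Xi)^n$ boxes of shape $(R_i(I+\Xi\Xi^*)^{-1}R_i)^{1/2}$. By maximality, each has $\alpha_i$-mass at most $2\alpha_i(1)D(\Xi)^{-23n}$. Summing the Gaussian kernel over a grid of centers $z$ gives $[\alpha_i']_{22n}\lesssim\alpha_i(1)$. The density of $x'$ is at most $a\det(R_i)^{50n}$.

**Exchanging the roles.** On this piece,
$$ZR_i^{-1}=X'+Y'+yx'^*,\qquad Y'=(Y+X_0+yx_0^*)R_i^{-1}.$$
Only inputs with $\|Y'\|\le3$ affect the density near zero. These lie in the slice of (5) for every $x$ in the box. Their measure thus has $[\,\cdot\,]_{16n}\lesssim\det(R_i)^{2n}W_i$, where $W_i$ is the infimum of $W$ over the piece.

The change of variables multiplies the density by $\det(R_i)^{-2n}$. It multiplies the norm of the matrix of minors by at most $\|\wedge^rR_i^{-1}\|_{\rm op}\le\det(R_i)^{-1}$.

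Apply (6) to the remaining $t-1$ messages, with the former listener speaking first. Let $s_1$ be the length of the first message. Apart from the factor $n^{O(n^2t)}2^{\theta(s-s_1)}(aa')^\theta$, piece $i$ contributes
$$\lesssim\det(R_i)^{-2n-1}\big(\alpha_i(1)\det(R_i)^{2n}W_i\big)^{1-\theta}\det(R_i)^{50n\theta}\ \lesssim\ \alpha_i(1)\,\rho_i^{-\theta}\,W_i^{1-\theta}.$$
The last step uses (7), since the total power of $\det R_i$ is $23=46n\theta$.

Put $\theta'=2\theta/(1+\theta)$. For each message, compare the sum with $\int\rho^{-\theta'}d\rho$, and then use concavity over the messages. This gives
$$\sum_i\alpha_i(1)\rho_i^{-\theta'}\le3\cdot2^{\theta's_1}\alpha(1)^{1-\theta'}.$$
By Hölder's inequality and (4),
$$\sum_i\alpha_i(1)\rho_i^{-\theta}W_i^{1-\theta}\le\Big(\int W^2d\alpha\Big)^{\frac{1-\theta}2}\Big(\sum_i\alpha_i(1)\rho_i^{-\theta'}\Big)^{\frac{1+\theta}2}\lesssim2^{\theta s_1}\big([\alpha]_{16n}[\beta]_{22n}\big)^{1-\theta}.$$
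This proves (6) and Proposition 2. ∎

### 2.3 Theoretical Proof: A Long Context

**Parameters.** Add one sweep to carry a final output bit, and continue to call their number $L$. Put $\lambda=\lfloor w/(20m)\rfloor$ and $\varepsilon=2^{-\lambda}$. Let $n$ be the largest multiple of $8$ with $25n(m+1)+1\le d/2$. Set
$$b=25n,\qquad r=n/2,\qquad\zeta=\varepsilon^{n/4},\qquad H=2^md\lambda,\qquad\tau=2^{-2w}.$$
Given any constant $C_0$, suitable $c$ and $C$ ensure that $n\ge8$, $n=\Theta(d/m)$, and
$$LSw\le n^2\lambda/8,\qquad n^{C_0n^2L}\le\varepsilon^{-n/8},\qquad H^{C_0md^2}\le\varepsilon^{-n/8}.\tag{8}$$
From now on $\lesssim$ hides a factor $H^{O(d^2)}$.

**The hard covariances.** Let $d_j=(m+1-j)b+1$. For $1\le j\le m+1$, let the *key* $M_j\in\mathbb C^{d_j\times b}$ have independent standard complex Gaussian entries. For real $a$ define
$$\mathsf E_M(A)=\begin{pmatrix}I_b&0\\M&\varepsilon^2A\end{pmatrix},\qquad A(a)=\mathsf E_{M_1}\big(\cdots\mathsf E_{M_{m+1}}(a)\cdots\big).$$
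Except with probability $\zeta$, all keys have norm at most $1/(4\varepsilon)$.

**Proposition 3.** *Give $2^m$ tokens independent samples of $\mathcal{CN}(0,A(a)A(a)^*+\tau^2I)$. Let $\Phi(a)$ be the probability, averaged over the keys, that a given algorithm with $L$ sweeps of $S$ words outputs $1$. Then $|\Phi(1)-\Phi(0)|\le\sqrt\varepsilon$.*

By averaging, we may fix any randomness shared between tokens.

**A norm for intervals.** In sweep $l$, an interval of tokens receives a message $u_l$ and emits a message $v_l$. With its data fixed, its behavior is the array of probabilities of $v_1,\dots,v_L$ given $u_1,\dots,u_L$. We call such a causal array a *strategy*. For any complex array $q$ put
$$|||q|||=\max_{u_1}\sum_{v_1}\cdots\max_{u_L}\sum_{v_L}|q(u,v)| .$$
This is the largest total modulus seen by an adaptive environment. Strategies have norm one.

Adjacent intervals are joined by a bilinear operation $\star$, which sums over the messages between them. If $F$ is a strategy, then
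$$|||q\star F|||\le|||q|||,\qquad|||F\star q|||\le|||q|||.\tag{9}$$
Indeed, $F$ together with an environment for the union is a randomized environment for $q$.

Fix an interval and the first $j$ keys. Give its tokens data in $\mathbb C^{d_j}$. Each token applies the maps $z\mapsto(g;M_ig+\varepsilon^2z)$ for $i=j,\dots,1$, with fresh standard Gaussians $g$, and then adds $\mathcal{CN}(0,\tau^2I)$ noise. Let $F^{(j)}(X)$ be the resulting strategy. We append ignored columns so that $X$ always has $T=d2^m$ columns. The added noise makes $F^{(j)}$ smooth with bounded derivatives.

Let $Q^{(j)}(\Sigma)=\mathbb EF^{(j)}(X)$, where the columns of $X$ are independent $\mathcal{CN}(0,\Sigma)$. For a polynomial $p$ write
$$p[A]Q=p(\partial/\partial K)\,Q(AKA^*)\big|_{K=I}.$$
We have
$$Q(AKA^*)=\int F(AZ)\det(\pi K)^{-T}e^{-\operatorname{tr}Z^*K^{-1}Z}dZ.\tag{10}$$
For complex $K$ with $\|K-I\|\le\delta:=1/(C_1dT)$, where $C_1$ is a large constant, the weight in (10) is holomorphic in $K$ and has $L^1$ norm at most $3$. Suppose $p$ has degree at most $d^2$ and coefficients $\lesssim1$. By Cauchy's estimates, $p[A]Q$ is then an integral of strategies against a weight of $L^1$ norm $\lesssim1$.

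Define $\eta_j$ as the supremum of $\mathbb E\,|||p[A]Q^{(j)}|||$, with the expectation over the first $j$ keys. The supremum is over:

- dyadic intervals of length $2^j$;
- fixed $A\in\mathbb C^{d_j\times d_j}$ with $\|A\|_{\rm op}\le1/\varepsilon$;
- polynomials $p$ of degree at most $d^2$ that are an $r\times r$ minor times a monomial.

The characteristic function $e^{-\xi^*K\xi/4}$ of one sample is annihilated by all $2\times2$ minors, so $\eta_0=0$. Our goal is
$$\eta_{j+1}\lesssim\eta_j+\zeta\qquad(0\le j<m).\tag{11}$$

**Joining two intervals.** For an interval of length $2^{j+1}$ we have $Q^{(j)}=Q_1\star Q_2$. Apply an $n\times n$ minor times a monomial, of total degree at most $d^2$. By the Leibniz rule and Laplace expansion, every resulting term applies a minor of order at least $r$ to one of the two factors. The other factor is an integral of strategies with weight $\lesssim1$. By (9),
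$$\mathbb E\,|||p[A]Q^{(j)}|||\lesssim\eta_j\quad\text{for all such }p\text{ and all }\|A\|_{\rm op}\le1/\varepsilon.\tag{12}$$
The same bound holds for intervals of length $2^j$.

**An identity that lowers the rank.** Define the Capelli operators and their combinations
$$\mathsf C_i=\sum_{|I|=|J|=i}\det(K_{IJ})\det(\partial_{IJ}),\qquad\mathsf B_\ell=\sum_{i<\ell}\frac{(\ell-1-i)!}{(\ell-1)!}\,\mathsf C_i .$$
On $e^{\operatorname{tr}K\Theta}$, the operator $\mathsf C_i$ multiplies by the $i$th elementary symmetric function of the eigenvalues of $K\Theta$. It therefore commutes with substitutions $K\mapsto AKA^*$, also for rectangular $A$. The $\mathsf C_i$ also commute with one another, because polynomials on square matrices are multiplicity-free under $GL\times GL$ [18].

Let $g$ be a smooth function of Hermitian $\ell\times\ell$ matrices, and let $u$ be uniform on the unit sphere of $\mathbb C^\ell$. Then
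$$g(I)=\mathbb E(\mathsf B_\ell g)(I-uu^*)+\frac1{(\ell-1)!}\int_0^1t^{\ell-1}\,\mathbb E(\det(\partial)g)(I-tuu^*)\,dt.\tag{13}$$

By density, analyticity and unitary invariance, it suffices to check $g=e^{\operatorname{tr}K\Theta}$ with $\Theta=\operatorname{diag}(\theta_i)\succ0$. The vector $p=(|u_i|^2)_i$ is uniform on the simplex. Put
$$J(\theta)=\Big(\prod_i\theta_i\Big)\int_{z\ge0,\ \sum z_i\le1}e^{-\theta\cdot z}dz .$$
After division by $g(I)$, the second term of (13) is $J(\theta)$. Integrating $\partial_{z_i}(z_ie^{-\theta\cdot z})$ gives
$$\partial_iJ=\frac{\prod_{l\ne i}\theta_l}{(\ell-1)!}\,\mathbb E[p_ie^{-\theta\cdot p}].$$
Since $J(\theta+h\mathbf 1)\to1$ as $h\to\infty$,
$$1-J(\theta)=\int_0^\infty\sum_i\partial_iJ(\theta+h\mathbf1)\,dh=\sum_{|I|<\ell}\frac{(\ell-1-|I|)!}{(\ell-1)!}\Big(\prod_{i\in I}\theta_i\Big)\mathbb E\Big[\Big(1-\sum_{i\in I}p_i\Big)e^{-\theta\cdot p}\Big].$$
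This is the first term of (13), because $\det(I-uu^*)_{II}=1-\sum_{i\in I}p_i$.

**Replacing the interval by $n$ samples.** Write $Q=Q^{(j)}$, $F=F^{(j)}$ and $e=d_j$. We show that (12) implies
$$\mathbb E\,\Big|\Big|\Big|Q(AA^*)-\int_{\mathbb C^{e\times n}}\tilde F(AU)\,\omega(U)\,dU\Big|\Big|\Big|\lesssim\eta_j+\zeta\qquad(\|A\|_{\rm op}\le1/\varepsilon).\tag{14}$$
Here $\tilde F(X)=\mathbb EF(X\Omega)$ is a strategy, with $\Omega$ a uniform $n\times T$ matrix with orthonormal rows. The signed weight $\omega$ does not depend on $A$ or on the keys.

Let $V_\ell$ be a uniform $e\times\ell$ isometry, and let $f_\ell=\mathsf B_{\ell+1}\cdots\mathsf B_eQ$. Apply (13) to $g(K)=f_\ell(AV_\ell KV_\ell^*A^*)$ for $\ell=e,\dots,n+1$. The first terms telescope from $Q(AA^*)$ to $\mathbb Ef_n(AV_nV_n^*A^*)$.

In the second terms, the derivative equals $(1-t)^{-1}(\mathsf C_\ell f_\ell)(\tilde A\tilde A^*)$, where $\tilde A=AV_\ell(I-tuu^*)^{1/2}$. Commute $\mathsf C_\ell$ so that it acts first. The derivative becomes $(1-t)^{-1}p[\tilde A]Q$, where $p$ is a multiple of the $\ell\times\ell$ determinant, with degree at most $d^2$ and coefficients $\lesssim1$. After padding $\tilde A$ with zero columns, (12) bounds its expected norm by $\lesssim\eta_j/(1-t)$.

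The derivative is also bounded by $2^{H^{O(1)}}$, uniformly in $t$ and the keys. This follows from (10) at the full covariance, which is at least $\tau^2I$. Splitting the integral at $1-t=2^{-H^{O(1)}}$ shows that the second terms total $\lesssim\eta_j+\zeta$.

By (10), the remaining term is $\mathbb E[F(AV_nZ)h(ZZ^*)]$. Here $Z$ is a standard $n\times T$ Gaussian. The polynomial $h$ is invariant under unitary conjugation, and has degree at most $d^2$ and coefficients $\lesssim1$.

In law, $Z=(ZZ^*)^{1/2}O\Omega$ with independent factors and $O$ a uniform unitary. Put $U=V_n(ZZ^*)^{1/2}O$. Its law is invariant under left rotations, and $U^*U$ is Wishart. This proves (14) with
$$\omega(U)=h(U^*U)\cdot c_{e,n,T}\det(U^*U)^{T-e}e^{-\|U\|^2},\tag{15}$$
where the factor after $h$ is a probability density. In particular $\|\omega\|_1\lesssim1$.

Call a function *tame* if it is a linear combination of products of Hermite functions of degree $H^{O(1)}$ in the real coordinates of $\sqrt2U$, with coefficients of total modulus $\lesssim1$. Hermite functions are bounded by one, and there are $\lesssim1$ such products. Hence $\omega$ is tame. By the ladder relations, tameness survives $O(d^2)$ differentiations and multiplications by coordinates. By Mehler's formula, a tame function is $\lesssim\exp(-\|U\|^2/H^{O(1)})$.

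**Differentiating the approximation.** We now prove (11). Fix $A'\in\mathbb C^{d_{j+1}\times d_{j+1}}$ with $\|A'\|_{\rm op}\le1/\varepsilon$. Put $M=M_{j+1}$, $A=\mathsf E_M(A')$ and $\tilde K=\operatorname{diag}(I_b,K)$. Then $Q^{(j+1)}(A'KA'^*)=Q(A\tilde KA^*)$. For $\tilde K=\Lambda\Lambda^*$ define
$$\mathcal M(K)=\int\tilde F(A\Lambda U)\,\omega(U)\,dU .$$
For positive definite $K$ near $I$, (14) gives $\mathbb E|||Q(A\tilde KA^*)-\mathcal M(K)|||\lesssim\eta_j+\zeta$. The event $\|M\|>1/(4\varepsilon)$ contributes only $\lesssim\zeta$.

A change of variables writes $\mathcal M(K)$ as the integral of $\tilde F(AU)$ against $\det(\tilde K)^{-n}$ times (15), with $U^*U$ replaced by $U^*\tilde K^{-1}U$. For complex $K$ with $\|K-I\|\le\delta$, this replacement multiplies the modulus of $\det(U^*U)^{T-e}e^{-\|U\|^2}$ by at most $(1+2\delta)^{nT}e^{2\delta\|U\|^2}$. So the difference $Q(A\tilde KA^*)-\mathcal M(K)$ is holomorphic there and has norm $\lesssim1$.

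On $\|K-I\|\le\delta/2$, this difference is within $\lesssim\zeta$ of its Taylor polynomial of degree $n\lambda+d^2$. Apply Markov's inequality to that polynomial on a cube of Hermitian matrices, in the norm $\mathbb E|||\cdot|||$. Each differentiation costs $H^{O(1)}$. Thus all derivatives of the difference at $I$, up to order $d^2$, are $\lesssim\eta_j+\zeta$.

It remains to bound $p(\partial_K)\mathcal M(I)$ when $p$ is an $r\times r$ minor times a monomial. Since $\Lambda\Lambda^*$ is linear in $\Lambda$ for fixed $\Lambda^*$, we may differentiate in the lower block of $\Lambda$ instead of in $K$. Write $U=(G;U')$ with $G\in\mathbb C^{b\times n}$. Use the Cauchy–Binet formula, integrate by parts, and expand in Hermite functions. We obtain a combination, of total weight $\lesssim1$, of arrays
$$\int\tilde F(G;\,MG+\varepsilon^2A'U')\ \omega_0(G)\,(\Delta\omega_1)(U_1)\,\omega_2(U_2)\,dU.\tag{16}$$
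Here $U_1$ consists of $n$ rows of $U'$, and $U_2$ of the other rows. The operator $\Delta$ is an $r\times r$ minor of $\partial/\partial U_1$. Each $\omega_i$ is a product of Hermite functions.

**Applying the two-party inequality.** Split the columns of $A'$ accordingly into $A_1$ and $A_2$. Since $\|\varepsilon A_1\|_{\rm op}\le1$, we can write $M=M'+\varepsilon A_1M''$. Here $M''$ is a standard $n\times b$ Gaussian and $M'$ is an independent Gaussian. Then
$$MG+\varepsilon^2A'U'=M'G+\varepsilon A_1Y+\varepsilon^2A_2U_2,\qquad Y=M''G+\varepsilon U_1 .$$

Fix $M'$, $U_2$, the earlier keys and the internal randomness of $\tilde F$. The interval is now a deterministic party holding $(G,Y)$. The environment that attains the norm of (16) is a party holding $M''$. They exchange $2L$ messages, of $2LSw$ bits in total.

For some $\varrho=H^{O(1)}$, restricting to $\|G\|,\|M''\|\le\varrho$ and $\|Y\|\le3\varrho^2$ costs $\lesssim\zeta$. Give $(G,Y)$ Lebesgue measure and give $M''$ its Gaussian measure. For each transcript, let $\varphi$ be the density of $Y-M''G$ on its rectangle, weighted by $\omega_0(G)$ and by the phase, depending on $M''$, that attains the modulus. The expected norm is at most $\lesssim\zeta$ plus
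$$\sum_{\text{transcripts}}\Big|\int\varphi(\varepsilon U_1)(\Delta\omega_1)(U_1)\,dU_1\Big|\le\varepsilon^r\int\sum_{\text{transcripts}}|(\Delta\varphi)(\varepsilon U_1)|\,|\omega_1(U_1)|\,dU_1 .$$
Rescale by $\varrho$ and apply Proposition 2, with the environment as speaker. By (8), the right side is
$$\lesssim\varepsilon^{n/2}\,n^{O(n^2L)}\,2^{LSw/n}\le\zeta .$$
This proves (11). Hence $\eta_m\le H^{O(md^2)}\zeta$.

**The last key.** Apply (14) to the whole context, with $j=m$ and $A=\mathsf E_{M}(a)$, where $M=M_{m+1}$ and $|a|\le1/\varepsilon$. Up to an error $H^{O(md^2)}\zeta$,
$$\Phi(a)=\int\mathbb E_M f(G;\,MG+\varepsilon^2aU')\,\omega(G;U')\,dU$$
for some $0\le f\le1$ that does not depend on $M$.

The row $MG$ is Gaussian with covariance $G^*G$. For $k=n/4$, the $k$th derivative in $a$ of the inner expectation is therefore at most $(O(k)\,\varepsilon^2\|U'\|/\sigma_{\min}(G))^k$. Its integral against $|\omega|$ is $\lesssim\varepsilon^{2k}$. Indeed, $\omega$ is tame, and for standard Gaussian $G$ the bound $\sigma_{\min}(G)^{-2}\le\operatorname{tr}(G^*G)^{-1}$ involves $n$ inverse Gamma variables of shape $b-n+1>k$.

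By Taylor's theorem and (8), $\Phi$ is within $\varepsilon$ of a polynomial of degree less than $k$ on $[-1/\varepsilon,1/\varepsilon]$. That polynomial is bounded by $2$ there, so Markov's inequality bounds its derivative by $2k^2\varepsilon$. Hence $|\Phi(1)-\Phi(0)|\le(2+2k^2)\varepsilon\le\sqrt\varepsilon$. This proves Proposition 3. ∎

**From testing to regression.** We turn a learner into an algorithm for Proposition 3. The last column of $A(a)$ is $a\varepsilon^{2m+2}\mathbf e$, where $\mathbf e$ is the last coordinate vector. A token with sample $z$ draws independent standard real Gaussians $y,y'$ and forms
$$x=\tfrac\varepsilon2\big(z+\sqrt\varepsilon\,\varepsilon^{2m+2}(y+iy')\,\mathbf e\big).$$
It regards $x$ as a real vector, pads it to dimension $d$ with standard Gaussians, and runs the learner on $(x,y)$. The query token withholds $y$ from the learner. It outputs $1$ with probability $\min\{(\hat y-y)^2,25\}/25$. Unused tokens only relay messages.

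Suppose $a=1$. Then $y$ enters $x$ only through a shift of size $\sqrt\varepsilon|y|$ in a Gaussian of constant variance. So $(\hat y,y)$ is within $O(\sqrt\varepsilon)$ of an independent pair in total variation. A constant prediction minimizes the truncated loss at zero, so
$$25\,\Phi(1)\ge\mathbb E\min\{y^2,25\}-O(\sqrt\varepsilon)\ge0.999 .$$

Suppose $a=0$ and all keys have norm at most $1/(4\varepsilon)$. Put $A_\circ=A(\sqrt{2\varepsilon})$. Block inversion gives $\|A_\circ\|_{\rm op}\le1/\varepsilon$ and $\|A_\circ^{-1}\|_{\rm op}\le\varepsilon^{-3m-4}$. The complex covariance of $x$ is $\frac{\varepsilon^2}4(A_\circ A_\circ^*+\tau^2I)$, so its real eigenvalues lie in $[2^{-w},1]$.

The last coordinate of $A_\circ^{-1}(2x/\varepsilon)$ is $(y+iy')/\sqrt2$ plus noise of variance at most $\tau^2\varepsilon^{-6m-8}$. Thus $\operatorname{Var}(y\mid x)\le2^{-w}$, and the task belongs to $\mathcal T(d,w)$.

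By Proposition 3, $25\,\Phi(0)\ge0.995$. The excluded keys have probability at most $\zeta$. The average risk over the remaining keys is therefore at least $0.99$, which proves Theorem 1. ∎

## 3 Slow and Fast Memory

Two simple constructions locate the source of the cost.

**With the covariance in slow memory.** Suppose the weights contain $\Sigma^{-1/2}$ for the covariance $\Sigma$ of the actual task, as in [1]. One sweep accumulates the $d$ numbers $\frac1N\sum_i\Sigma^{-1/2}x_iy_i$, and the query takes their inner product with $\Sigma^{-1/2}x$. A Gaussian fourth-moment calculation gives risk at most $2^{-w}+(d+1)/N$, up to negligible rounding. Thus $LS=O(d)$ and $N=O(d)$ suffice for any fixed accuracy.

**Without it.** Take $N=2d$ and round the entries to multiples of $2^{-3w}$. Relay these $O(d^2)$ words to the query token, $S$ words per sweep. Except with probability $e^{-\Omega(d)}$, the whitened design is well conditioned and OLS has error at most $d^{O(1)}2^{-w/2}$. Clipping the prediction to $[-d,d]$ gives risk $o(1)$. Thus $LS=O(d^2)$ suffices for every $S\le d^2$.

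For polynomial context lengths, Theorem 1 matches the second construction within a factor $O(\log^3d)$. The hard distribution over tasks does not depend on the learner, so pretraining on that very distribution cannot help. Information about the covariance that is absent from slow memory has to pass through fast memory, at nearly the cost of sending the whole matrix.

## 4 From the Linear Transformer to the Standard Transformer

We now examine the modifications considered in [1]. Throughout, the numbers exchanged between tokens, including running sums, have $O(w)$ bits.

**1. Nonlinear activations, normalization and positional encoding.** These act within a token, where our model imposes no restriction. The residual stream and the feed-forward networks may have any width.

**2. QKV parameterization and depth.** A non-causal linear attention layer forms $\sum_i\phi(k_i)v_i^{\mathsf T}$ in one sweep and broadcasts it in another. Here $S$ is the number of entries of these sums over all heads. Theorem 1 applies to any feature map $\phi$, including those of polynomial Hopfield energies.

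**3. Multi-head attention.** Splitting keys and values of total width $O(d)$ evenly among $h$ heads gives $S=O(d^2/h)$. With a polynomial context, risk below $0.99$ throughout $\mathcal T(d,d^3)$ then requires depth $\Omega(h/\log^3d)$.

**4. Recurrence and repeated reading.** A forward or backward recurrence with $S$ state variables is one sweep. A streaming algorithm with $P$ passes uses $2P$ sweeps. With polynomially many examples and $w$ as in Theorem 1, it needs $PS=\Omega(d^2/\log^3d)$, even if it may annotate the examples between passes.

**5. Softmax attention.** Sliding-window softmax attention is covered, with $S$ the size of the window's keys and values. Full softmax attention can move the whole context across every position, so the theorem gives no useful bound for it on long contexts.

## 5 Conclusion

Robustness to covariance shift requires the product of depth and fast memory to be nearly quadratic in the dimension, unless the context is superpolynomially long. Depth can replace fast memory only in linear proportion, and computation inside the tokens cannot replace it at all. By Proposition 3, the same cost applies to merely detecting a nearly singular covariance.

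The hard tasks have polynomial bit length but exponentially large condition number. The theorem therefore does not address the conjecture of [7] for polynomial condition numbers. We also do not know whether the factor $\log^3N$ can be removed.

## References

[1] X. Tan and Y. Zhao. Ordinary Least Squares is a special case of Transformer. arXiv:2604.13656, 2026.

[2] I. Schlag, K. Irie and J. Schmidhuber. Linear Transformers are secretly fast weight programmers. ICML, 2021.

[3] K. Gatmiry, N. Saunshi, S. Reddi, S. Jegelka and S. Kumar. On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698, 2024.

[4] R. Jenkinson Alvarez. Prediction is not a sufficient memory state. arXiv:2610.13881, 2026.

[5] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

[6] Y. Dagan, G. Kur and O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.

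[7] V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.

[8] OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.

[9] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. FOCS, 2016.

[10] S. Garg, R. Raz and A. Tal. Time-space lower bounds for two-pass learning. CCC, 2019.

[11] X. Lyu, A. Tal, H. Wu and J. Yang. Tight time-space lower bounds for constant-pass learning. FOCS, 2023.

[12] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan. Big-Step-Little-Step: efficient gradient methods for objectives with multiple scales. COLT, 2022.

[13] M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. FOCS, 2024.

[14] M. Göös, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.

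[15] P. Mattila. *Fourier Analysis and Hausdorff Dimension*. Cambridge University Press, 2015.

[16] R. Impagliazzo, N. Nisan and A. Wigderson. Pseudorandomness for network algorithms. STOC, 1994.

[17] L. K. Hua. *Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains*. AMS, 1963.

[18] R. Howe and T. Umeda. The Capelli identity, the double commutant theorem, and multiplicity-free actions. *Mathematische Annalen* 290, 1991.
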